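# Unbalancing Deep Linear Networks Just Beyond the Edge of Stability: A Sharp Learning Rate Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh et al. (2025) showed that gradient descent (GD) beyond the edge of stability shrinks the balancing gap of a deep linear network, provided that the singular vectors are exactly aligned and the learning rate is constant. We ask how much of this survives for nearly aligned networks and arbitrary schedules bounded by a cap. For two layers and the $d\times d$ identity target, we compute exactly the largest gap that such schedules can create while the loss remains arbitrarily small. It is finite if and only if the cap is less than $\sec\frac{\pi}{2d-1}$ times the stability threshold. At every depth and for every target of rank greater than $p$, a cap of $1+O(p^{-2})$ times the stability threshold of the $p$-th feature suffices to reach arbitrarily sharp and unbalanced minima. Thus no window beyond the edge of stability is safe in all dimensions.

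## 1 Introduction

GD with learning rate $\eta$ is unstable at a minimum whose sharpness, the largest Hessian eigenvalue, exceeds $2/\eta$. Neural networks are nevertheless routinely trained at this edge of stability (EOS) [7], and the resulting oscillations are credited with moving the weights toward flatter solutions [4, 8].

Ghosh, Kwon, Wang, Ravishankar and Qu [10] studied this effect in deep linear networks. Let $S_i$ be the curvature of the $i$-th feature at the balanced minimum. For a constant learning rate in $(2/S_i,\,2\sqrt2/S_i)$, their Proposition 2 states that the gap between the layers' $i$-th singular values decreases. They interpret this as a walk toward the flattest minimum, and suggest following a large learning rate by a small one in order to settle there.

Their argument bounds one step at a time, so one might hope to extend it to all schedules that stay below a suitable cap. It relies, however, on exact alignment of the singular vectors. Their Lemma 1 lists further Hessian eigenvalues, belonging to modes that couple two different features, which aligned trajectories never excite. We show that these modes determine how far the result can be extended.

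- **Unbounded Imbalance Just Beyond EOS.** At every depth, learning rates of at most $(1+O(p^{-2}))\cdot 2/S_p$ can drive GD to arbitrarily sharp and unbalanced minima. The initialization is arbitrarily close to that of [10], and after the first fit the loss stays below any prescribed level (Theorem 1).

- **A Matching Lower Bound at Depth Two.** For the identity target, the cap needed for this is exactly $\sec\frac{\pi}{2d-1}\cdot 2/S_1$. Below it, we find the exact supremum of the gap over all small-loss trajectories of any length (Theorem 2).

- **No Dimension-Free Safe Window.** At every depth, any fixed factor above $2/S_1$ allows unbounded imbalance for an open set of targets in some dimension. No factor below $2/S_1$ lets GD leave the balanced minimum (Corollary 1).

The cap stays fixed while the sharpness tends to infinity. This is the main obstacle, because an oscillation lowers its own curvature and dies out once that curvature is stable. We overcome it by passing imbalance along a ladder of features, each of which recharges the next. Related work is discussed in Appendix A.

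## 2 Notation and Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $E_{ij}$ for the matrix units. A superscript $+$ denotes the value after one GD step.

**Deep Matrix Factorization Loss.** Let $L\ge2$, and let $M_\star\in\mathbb R^{d\times d}$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. For $\Theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{d\times d}$, put
$$R=W_{L:1}-M_\star,\qquad f(\Theta)=\tfrac12|R|^2,\qquad S_i=L\sigma_i^{2-2/L},$$
where $W_{j:i}=W_j\cdots W_i$ and empty products are the identity. The gradient of $f$ is $G(R)=(G_\ell(R))_\ell$, and the tangent kernel is $K$, where
$$G_\ell(R)=W_{L:\ell+1}^\top R\,W_{\ell-1:1}^\top,\qquad K(\Theta)R=\sum_\ell W_{L:\ell+1}\,G_\ell(R)\,W_{\ell-1:1}.$$
At a global minimum, $K$ and the Hessian have the same nonzero eigenvalues.

**Balancing Gap.** Gradient flow conserves the matrices $D_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top$ [3]. The *gap* of $\Theta$ is $\max_\ell\|D_\ell\|$. For aligned weights, it is the largest difference between squared singular values of one feature in consecutive layers.

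**Optimization.** We run
$$\Theta(t+1)=\Theta(t)-\eta_t\nabla f(\Theta(t)),\qquad 0<\eta_t\le\bar\eta .$$
We call $\bar\eta$ the *cap* and write $\theta=2/\bar\eta$.

**Initialization.** For $\alpha>0$, let $\Theta_\alpha$ be the unbalanced initialization of [10], with $W_L=0$ and $W_\ell=\alpha I$ for $\ell<L$. If $M_\star=U\Sigma V^\top$, the substitution $W_L\to U^\top W_LV$ and $W_\ell\to V^\top W_\ell V$ for $\ell<L$ preserves $\Theta_\alpha$, the dynamics, the gap and the sharpness. We therefore take $M_\star=\Sigma$.

## 3 Capped Schedules Beyond the Edge of Stability

### 3.1 Analytical Tools

In this subsection $r=d$. Let $\mathcal M$ be the set of global minima whose layers all have positive determinant. It is a connected analytic manifold on which $K\succ0$. Let $\Omega$ be the set of points whose gradient flow converges to a point of $\mathcal M$, and let $\Phi:\Omega\to\mathcal M$ be the limit map.

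#### 3.1.1 Modes of Aligned Minima

Call a minimum *aligned* if all its layers are positive diagonal matrices. The *profile* of feature $i$ is the vector $x=((W_\ell)_{ii})_{\ell=1}^L$, which satisfies $\prod_\ell x_\ell=\sigma_i$. The gaps $g_\ell(x)=x_{\ell+1}^2-x_\ell^2$ identify the set of profiles diffeomorphically with $\mathbb R^{L-1}$. A profile is *balanced* if all its gaps vanish.

If features $i$ and $j$ have profiles $x$ and $y$, then $E_{ij}$ is an eigenvector of $K$ with eigenvalue
$$\lambda_{ij}=\lambda(x,y):=\sum_{\ell=1}^L\Gamma_\ell(x,y),\qquad \Gamma_\ell(x,y):=\prod_{m>\ell}x_m^2\prod_{m<\ell}y_m^2 .$$
For $i\ne j$, define the *$(i,j)$-flow* on aligned minima by
$$\tfrac{d}{ds}g_\ell(x)=-\Gamma_\ell(x,y),\qquad \tfrac{d}{ds}g_\ell(y)=\Gamma_{\ell+1}(x,y),\tag{1}$$
with the other features fixed. For $i=j$ the two contributions add, giving
$$\tfrac{d}{ds}g_\ell(x)=-\frac{\sigma_i^2}{x_\ell^2x_{\ell+1}^2}\,g_\ell(x).\tag{2}$$
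These are the drifts caused by small oscillations in the mode $E_{ij}$. Equation (2) is the balancing effect of [10, 13]. Equation (1) pushes the gaps of two features in opposite directions.

#### 3.1.2 Steering With a Capped Learning Rate

A *word* is a finite sequence of rational learning rates in $(0,\bar\eta)$. Appendix B.1 defines a set of *generic* points, which has full Lebesgue measure and is preserved by every word.

For aligned minima $z,z'$, write $z\rightsquigarrow z'$ if for every $\delta>0$ there is $\delta'>0$ with the following property. For every $\varepsilon>0$ and every generic $\Theta\in\Omega$ with $f(\Theta)<\varepsilon$ and $|\Phi(\Theta)-z|<\delta'$, some word leads to a point $\Theta'\in\Omega$ with $|\Phi(\Theta')-z'|<\delta$ while keeping the loss below $\varepsilon$. This relation is reflexive, transitive and closed under limits in $z'$.

**Proposition 1 (Steering Along Unstable Modes).** *If the $(i,j)$-flow leads from $z$ to $z'$ in finite time and $\lambda_{ij}>\theta$ along the whole arc, then $z\rightsquigarrow z'$.*

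The proof is in Appendix B.1. The eigenvalue $\lambda_{ij}$ may lie far below the sharpness and may cross other eigenvalues along the arc.

### 3.2 Main Results

**Theorem 1 (Unbounded Imbalance).** *For every $L\ge2$ there is a constant $C_L$ with the following property. Let $1\le p<r$, put $\kappa=\bar\eta S_p/2$, and assume one of:*

- *(a) $L=2$ and $\kappa\ge\sec\frac{\pi}{2p+1}$;*
- *(b) $\kappa\ge L^{(L-1)/(L+2p-3)}$;*
- *(c) $\kappa\ge1+C_L/p^2$.*

*Then for all $\alpha,\varepsilon,\Lambda>0$, every neighborhood of $\Theta_\alpha$ contains a nonempty open set of initializations on which a single schedule in $(0,\bar\eta]$ achieves both of the following:*

1. *The loss is nonincreasing up to some time and is below $\varepsilon$ from that time on.*
2. *GD converges to a global minimum whose gap and sharpness exceed $\Lambda$.*

*If $r=d$, such open sets cover almost all of a neighborhood of $\Theta_\alpha$ that does not depend on $\varepsilon$.*

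The proof is in Appendix B.2. The idea is easiest to see for $L=2$ and $M_\star=I$. Writing $a_i=(W_2)_{ii}^2$, we have $\lambda_{ij}=a_i+1/a_j$.

The $(1,2)$-flow raises $a_2$ and lowers $a_1$, and the balancing flow (2) then restores $a_1=1$. Alternating the two raises $a_2$ until $\lambda_{12}$ falls to $\theta$. Feature 2 can now be restored to this higher level whenever it is depleted, so it can lift feature 3 higher still. The levels satisfy $a_1=1$ and $a_k+1/a_{k+1}=\theta$. With $\theta=2\cos\phi$, the solution is
$$a_k(\phi)=\frac{\cos\left((k-\frac32)\phi\right)}{\cos\left((k-\frac12)\phi\right)}.\tag{3}$$
Once a level reaches $\theta$, the next feature can be raised without bound.

Our second result says that no other strategy does better. Let $\Delta_\varepsilon$ be the supremum of the final gap over all finite GD trajectories that use rates in $(0,\bar\eta]$, start with gap at most $\varepsilon$, and have loss at most $\varepsilon$ throughout. No alignment or genericity is assumed.

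**Theorem 2 (Exact Law at Depth Two).** *Let $L=2$ and $M_\star=I_d$ with $d\ge2$, so that $2/S_1=1$. Write $\bar\eta=\sec\phi$ with $0<\phi<\pi/2$. Then*
$$\lim_{\varepsilon\downarrow0}\Delta_\varepsilon=\begin{cases}a_d(\phi)-a_d(\phi)^{-1},&\phi<\dfrac{\pi}{2d-1},\\[2mm] \infty,&\phi\ge\dfrac{\pi}{2d-1}.\end{cases}$$

The proof is in Appendix B.3. Taking $d=p+1$ shows that the constant in (a) is exactly the threshold for unbalancing this network from its balanced minimum. Since the upper bound concerns trajectories of arbitrary length, a finite-time approximation by (1) would not prove it. We use a Lyapunov function for the discrete iteration itself.

**Corollary 1 (The Dimension-Free Threshold).** *Fix $L\ge2$ and consider the cap $\bar\eta=c\cdot2/S_1$. If $c>1$, the conclusion of Theorem 1 holds for a nonempty open set of targets in some dimension. If $c<1$ and $M_\star$ is invertible, trajectories that start sufficiently close to the balanced minimum stay in any prescribed neighborhood of it, for every schedule.*

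*Proof.* For $c>1$, choose $p$ with $1+C_L/p^2<c$ and take invertible targets of size $p+1$ with $S_p/S_1$ close to $1$. For $c<1$, apply Lemma 6, using $\|K\|=S_1$ at the balanced minimum. ∎

## 4 Examples

**Dependence on Dimension.** The critical ratio in Theorem 2 is $1+\pi^2/(8d^2)+O(d^{-3})$. From $d=3$ on, it lies inside the window $(1,\sqrt2)$ of [10, Proposition 2].

| $d$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| critical value of $\bar\eta S_1/2$ | 2 | 1.236 | 1.110 | 1.064 | 1.014 |

**Distinct Singular Values.** Take two layers and a rank-three target with singular values $10$, $9.5$ and $9$. All three features are in the balancing window of [10] when $0.112\le\eta\le0.141$. By Theorem 1(a) with $p=2$, a schedule that never exceeds $0.131$ can make the gap and the sharpness arbitrarily large.

## 5 Conclusion and Limitations

We quantified how large the learning rate must be for small oscillations to undo balancing. At depth two with an identity target, both the threshold and the worst gap below it are exact. At every depth, the threshold for the identity target tends to the edge of stability as the dimension grows.

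The dimension-dependent lower bound is proved only for two layers and equal singular values. For $L\ge3$ and $M_\star=I_d$, we place the critical ratio between $1$ and $1+C_L/(d-1)^2$. Our schedules are finely tuned, we do not bound their length, and the admissible perturbations of $\Theta_\alpha$ depend on $\Lambda$. The results limit guarantees that hold for all capped schedules. They do not contradict [10], and they do not describe constant or typical schedules.

---

# Appendix

## A Discussion on Related Work

**Balancing by Large Learning Rates.** Balancing effects in two-layer factorization were established in [5, 16]. Kreisler et al. [13] treated scalar networks of any depth, and Ghosh et al. [10] carried their method to aligned matrix networks. The majorization argument of [13] compares layers, whereas ours compares features. Flattest minima need not be balanced [12], which is why Theorem 1 addresses both gap and sharpness.

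**Beyond Alignment.** MacDonald and Vidal [15] prove local convergence to a two-cycle for constant rates slightly beyond EOS. Closest to our setting is Hofmann [11, Proposition 16]. For two layers and two features, he finds the constant learning rate at which a cross mode destabilizes the aligned two-cycle, and he observes persistent misalignment numerically beyond it. The drift of the conserved matrices under the central flow [6] is computed in [2]. To our knowledge, none of these works gives unbounded imbalance under a fixed cap, or a bound valid for all capped schedules beyond EOS.

**Borrowed Techniques.** Treating a schedule as a polynomial filter goes back to Chebyshev iteration [1, 17]. Reading off the drift from the second derivative of the limit map follows [4, 14], which rely on the regularity theory of [9].

## B Deferred Proofs

Unless stated otherwise, $r=d$.

### B.1 Proofs for Steering

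#### B.1.1 Supporting Lemmas

**Lemma 1 (One Step Near the Minima).** *The set $\Omega$ is open and $\Phi$ is an analytic submersion. Put $z=\Phi(\Theta)$. Locally uniformly near $\mathcal M$, and for $\eta\le\bar\eta$, we have $\Theta-z=O(|R|)$ and*
$$R^+=(I-\eta K(z))R+O(|R|^2),\qquad z^+=z+\eta^2V_z(R)+O(|R|^3).\tag{4}$$
*Here $V_z(R)$ is quadratic in $R$ and analytic in $z$. At an aligned minimum, $V_z(E_{ij})$ is the velocity of the $(i,j)$-flow.*

*Proof.* Along gradient flow, $\dot R=-K(\Theta)R$ and $|\dot\Theta|\le C|R|$. On a small complex ball around a point of $\mathcal M$, the Hermitian part of $K$ is uniformly positive definite. Trajectories from a smaller ball therefore have length $O(|R|)$ and converge uniformly, so their limit is holomorphic. Since $\Phi$ is the identity on $\mathcal M$, it is a submersion nearby. Composing with the finite-time flow extends these facts to $\Omega$.

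The first formula in (4) is a Taylor expansion. Since $d\Phi_\Theta[\nabla f(\Theta)]=0$, the second holds with $V_z(R)=\frac12d^2\Phi_z[G(R),G(R)]$, where $G$ is evaluated at $z$. The residual map is a submersion at $z$, so letting $\Theta\to z$ in the same identity gives $d\Phi_z[G(R)]=0$ for every $R$. Hence
$$\Phi(z-hG(R))=z+h^2V_z(R)+O(h^3),$$
and $V_z(R)$ is tangent to $\mathcal M$.

The identity $W_{\ell+1}^\top G_{\ell+1}=G_\ell W_\ell^\top$ gives
$$D_\ell(z-hG)=D_\ell(z)+h^2\left(G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top\right).$$
As $D_\ell\circ\Phi=D_\ell$, at an aligned minimum we obtain $dD_\ell[V_z(E_{ij})]=\Gamma_{\ell+1}E_{jj}-\Gamma_\ell E_{ii}$. Conjugating all layers by a diagonal sign matrix preserves $f$, fixes $z$, and sends $E_{ij}$ to $\pm E_{ij}$. It therefore fixes $V_z(E_{ij})$, which must be diagonal. This yields (1) and (2). ∎

For a word $\mathsf w=(\eta_1,\dots,\eta_n)$, let $F_{\mathsf w}$ be the composed GD map and let $q_{\mathsf w}(\mu)=\prod_t(1-\eta_t\mu)$. Call $z\in\mathcal M$ *simple* if the eigenvalues of $K(z)$ are distinct. The next lemma shrinks the residual without losing the components that we later need to control.

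**Lemma 2 (Controlled Decay).** *Let $\mathsf v$ be a word and let $z$ be simple. Suppose that each eigenvalue $\mu$ of $K(z)$ is either slow, meaning $2^{-1.1}<q_{\mathsf v}(\mu)<2^{-0.9}$, or fast, meaning $|q_{\mathsf v}(\mu)|<1/8$. Then for almost every $\Theta$ in a neighborhood of $z$, the points $\Theta_m=F_{\mathsf v}^m(\Theta)$ converge to a simple minimum, and*
$$|R(\Theta_m)|\le2^{-0.9m}|R(\Theta)|,\qquad |\Theta_m-\Theta|=O(|R(\Theta)|).$$
*In an orthonormal eigenbasis of $K(\Phi(\Theta_m))$, the fast coordinates of $R(\Theta_m)$ are $O(2^{-1.8m})$. For large $m$, the slow coordinates have modulus at least $c(\Theta)2^{-1.1m}$, where $c(\Theta)>0$.*

*Proof.* On a complex ball around $z$, the eigenvalues $\mu_a(\Theta)$ of $K(\Theta)$ are holomorphic. So are the coordinates $\rho_a(\Theta)$ of $R$ in the normalized eigenbasis. They satisfy
$$\rho_a\circ F_{\mathsf v}=q_{\mathsf v}(\mu_a)\rho_a+O(|\rho|^2),\qquad F_{\mathsf v}(\Theta)=\Theta+O(|\rho|).$$
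On a smaller ball, this gives the stated decay and convergence. A fast coordinate obeys $|\rho_a(\Theta_{m+1})|\le|\rho_a(\Theta_m)|/8+O(2^{-1.8m})$, so it is $O(2^{-1.8m})$.

For a slow coordinate, consider the holomorphic functions
$$\rho_a(\Theta_m)\Big/\prod_{t<m}q_{\mathsf v}(\mu_a(\Theta_t)).$$
Their increments in $m$ are $O(2^{-0.7m}|\rho(\Theta)|^2)$, so they converge uniformly to a holomorphic function of the form $\rho_a+O(|\rho|^2)$. This limit is not identically zero, because $\rho$ is a submersion vanishing at $z$. Its real zeros form a null set, and outside that set the lower bound holds.

Finally, passing to the eigenbasis of $K(\Phi(\Theta_m))$ changes the coordinates by $O(|R(\Theta_m)|^2)=O(2^{-1.8m})$. ∎

**Generic Points.** On aligned minima, the squared partial products $P_{\ell,i}=(W_{\ell:1})_{ii}^2$ with $1\le\ell<L$ are free variables. Each $\lambda_{ij}$ is a Laurent polynomial in them, and its only terms of nonzero total degree are $\sigma_i^2/P_{1,i}$ and $P_{L-1,j}$. The $\lambda_{ij}$ are thus nonconstant and pairwise distinct functions. This has two consequences.

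First, the discriminant of $K$ is not identically zero on $\mathcal M$, so $\Phi(\Theta)$ is simple for almost every $\Theta\in\Omega$. Second, the Jacobian determinant of a GD step is a nonzero polynomial, since it equals $\prod_{i,j}(1-\eta\lambda_{ij})$ on aligned minima. Preimages of null sets under GD steps are therefore null.

For each word $\mathsf v$, cover the points $z$ to which Lemma 2 applies by countably many of its neighborhoods. Let $\mathcal N$ be the union of all their exceptional sets and the set of $\Theta\in\Omega$ for which $\Phi(\Theta)$ is not simple. Call $\Theta$ *generic* if $F_{\mathsf w}(\Theta)\notin\mathcal N$ for every word $\mathsf w$, including the empty word. There are countably many words, so almost every point is generic. Words preserve genericity by definition.

**Lemma 3 (One Burst).** *Let $z_\circ$ be aligned with $\lambda_{ij}(z_\circ)>\theta$. There are a neighborhood $\mathcal U\subset\mathcal M$ of $z_\circ$, a Lipschitz vector field $U$ on $\mathcal U$, and constants $C,h_0>0$ such that:*

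1. *At aligned points, $U(z)=c(z)V_z(E_{ij})$ with $c$ continuous and positive.*
2. *For $0<h<h_0$ and generic $\Theta\in\Omega$ with $z=\Phi(\Theta)\in\mathcal U$, some word leads to a point $\Theta'\in\Omega$ with*
$$|\Phi(\Theta')-z-h^2U(z)|\le Ch^3,$$
*and the loss never exceeds $\max\{f(\Theta),Ch^2\}$ on the way.*

*Proof.* Write $\lambda=\lambda_{ij}(z_\circ)$. This may be a multiple eigenvalue.

*Two filters.* Fix $\eta_*\in(2/\lambda,\bar\eta)$. Take one step of size $1/\mu$ for each eigenvalue $\mu\ne\lambda$ of $K(z_\circ)$ with $\mu\ge2/\eta_*$, and then many steps of size $\eta_*$. As their number grows, $|q(\lambda)|\to\infty$, while $q(\mu)\to0$ at every other eigenvalue. One more step, of size close to $1/\lambda$, brings $q(\lambda)$ to $2$ or to $1/2$, as desired.

Rational approximation gives words $\mathsf u,\mathsf v$ and a closed ball around $z_\circ$ in $\mathcal M$ on which the spectrum of $K(z)$ splits into two parts. On the *cluster* of eigenvalues near $\lambda$,
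$$\mu>\theta,\qquad 2^{0.9}<q_{\mathsf u}(\mu)<2^{1.1},\qquad 2^{-1.1}<q_{\mathsf v}(\mu)<2^{-0.9}.$$
On the rest of the spectrum, $|q_{\mathsf u}|,|q_{\mathsf v}|<1/8$. Let $\mathcal U$ be the open ball of half the radius.

*The vector field.* By (4), applying $\mathsf u=(\eta_t)_t$ acts as
$$R\mapsto q_{\mathsf u}(K(z))R+O(|R|^2),\qquad z\mapsto z+\mathcal B_z(R)+O(|R|^3),\tag{5}$$
where $\mathcal B_z(R)=\sum_t\eta_t^2V_z\big(\prod_{t'<t}(I-\eta_{t'}K(z))R\big)$. Let $Z_z$ be the inverse of $q_{\mathsf u}(K(z))$ on the cluster subspace and zero on its orthogonal complement. It is smooth in $z$, and $\|Z_z\|\le2^{-0.9}$. Define
$$U(z)=\sum_{n\ge1}\mathcal B_z(Z_z^nE_{ij}).$$
The series and its derivative converge uniformly, so $U$ is Lipschitz. At aligned points, $E_{ij}$ is an eigenvector in the cluster, which gives the first claim.

*Step 1: shrinking the residual.* The point $z=\Phi(\Theta)$ is simple. Small rational steps approximate gradient flow, so they bring the iterate as close to $z$ as we wish without increasing the loss. The result is generic, so Lemma 2 applies to it. Apply $\mathsf v$ a large even number $m$ of times, and let $\tilde z$ be the value of $\Phi$ afterwards. By first moving close enough to $z$, we ensure $|\tilde z-z|\le h^3$ for every $m$, and $|R|\le h$ during these applications of $\mathsf v$.

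*Step 2: preparing its direction.* Put $k=3m/2$ and
$$\hat R_0=hZ_{\tilde z}^kE_{ij},\qquad \hat R_{n+1}=q_{\mathsf u}(K(\tilde z))\hat R_n,\qquad h_n=h\,2^{-0.9(k-n)}.$$
Then $|\hat R_n|\le h_n$ for $0\le n\le k$. In particular, $|\hat R_0|=O(2^{-1.35m})$. By Lemma 2, each cluster coordinate of $\hat R_0$ is $O(2^{-0.25m})$ times the corresponding coordinate of the current residual.

Let $\mu_a$ be the cluster eigenvalues at $\tilde z$. They converge to distinct limits as $m\to\infty$. The map
$$(\eta_b)_b\mapsto\Big(\prod_b(1-\eta_b\mu_a)\Big)_a$$
vanishes at $\eta_b=1/\mu_b\in(0,\bar\eta/2)$, and its Jacobian there is diagonal and invertible. Rates near this point therefore realize all multipliers in a ball around $0$ whose radius is independent of $m$ for large $m$.

Choose the multipliers that produce $\hat R_0$, and approximate the rates closely by rationals. After this word, whose length is bounded, (4) and Lemma 2 give coordinates $(z_0,R_0)=(\Phi,R)$ with
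$$|R_0-\hat R_0|+|z_0-\tilde z|=O(2^{-1.8m})=O(2^{-1.2k}).$$
The implied constant may depend on $\Theta$ and $h$. Take $m$ so large that the left side is at most $h^32^{-1.1k}$, that $2^{-1.8k}\le h$, and that $|R|\le h$ during this step.

*Step 3: amplifying.* Apply $\mathsf u$ a total of $k$ times, obtaining $(z_n,R_n)$. From here on, constants are uniform on the closed ball. Let $e_n=|R_n-\hat R_n|$. As long as $|R_t|\le2h_t$ for all $t\le n$, (5) gives
$$|z_n-\tilde z|\le h^32^{-1.1k}+Ch_n^2\le C'h\,h_n,\qquad e_{n+1}\le2^{1.1}e_n+Ch_n^2 .$$
Since $h_n^2$ grows by the factor $2^{1.8}>2^{1.1}$, summation yields
$$e_{n+1}\le h^32^{-1.1(k-n-1)}+C'h_n^2\le C''h\,h_{n+1}.$$
For small $h$, this closes the induction and keeps the loss $O(h^2)$. Summing the second formula of (5),
$$z_k-z_0=\sum_{n<k}\left[\mathcal B_{\tilde z}(\hat R_n)+O(h\,h_n^2)\right]=h^2U(\tilde z)+O(h^3).$$
Both $z_0$ and $\tilde z$ are within $O(h^3)$ of $z$, so the second claim follows. ∎

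#### B.1.2 Proof of Proposition 1

By compactness and transitivity, we may assume that the arc lies in one neighborhood $\mathcal U$ from Lemma 3. After reparametrization, it is an integral curve of $U$ over a finite time interval. Successive bursts form an Euler scheme for $U$, with time step $h^2$ and local error $O(h^3)$. Each burst ends at a generic point, so the next one is available.

Starting within $\delta'$ of $z$, the discrete Grönwall inequality bounds the error by $C(\delta'+h)$ along the whole arc. Choose $\delta'$ so that $C\delta'$ is less than half of both $\delta$ and the distance from the arc to $\mathcal M\setminus\mathcal U$. Then choose $h$ so small that the scheme stays in $\mathcal U$, ends within $\delta$ of $z'$, and keeps the loss below $\varepsilon$. ∎

### B.2 Proofs for Unbounded Imbalance

#### B.2.1 Supporting Lemmas

Call a profile $x$ of feature $k$ *available* if every aligned $z$ satisfies $z\rightsquigarrow z'$, where $z'$ has features $1,\dots,k-1$ balanced, feature $k$ equal to $x$, and the remaining features as in $z$.

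**Lemma 4 (Recharging).** *Suppose $S_k>\theta$.*

1. *The balanced profile of feature $k$ is available.*
2. *Let $x$ be available for feature $k<d$, and let $z$ be aligned with profile $y(0)$ at feature $k+1$. Suppose that $y$ solves*
$$\tfrac{d}{ds}g_\ell(y)=\Gamma_{\ell+1}(x,y),\qquad 1\le\ell<L,\tag{6}$$
*on $[0,T]$ with $x$ fixed, and that $\lambda(x,y(s))>\theta$ for $s<T$. Then $z\rightsquigarrow z'$, where $z'$ has features $1,\dots,k$ balanced, feature $k+1$ equal to $y(T)$, and the remaining features as in $z$.*

*Proof.* For $i\le k$, the AM–GM inequality gives $\lambda_{ii}=\sigma_i^2\sum_\ell x_\ell^{-2}\ge S_i>\theta$ at every profile of feature $i$. Under (2), each $|g_\ell|$ is nonincreasing. The profile thus stays in a compact set, and its gaps tend to zero exponentially. Proposition 1 and closedness let us balance feature $i$ without changing any other feature. This proves the first claim.

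For the second claim, closedness lets us assume $\lambda>\theta$ on all of $[0,T]$. Set feature $k$ to $x$, run the $(k,k+1)$-flow for time $T/n$, and repeat this $n$ times. Resetting feature $k$ leaves feature $k+1$ unchanged. By (1), that feature follows an Euler scheme for (6) with local error $O(n^{-2})$. For large $n$, every arc used has $\lambda_{k,k+1}>\theta$, so Proposition 1 applies. Balance feature $k$ at the end and let $n\to\infty$. ∎

**Lemma 5 (The Ladder).** *Assume (a), (b) or (c) of Theorem 1. From every aligned $z$, there are aligned $z'$ of arbitrarily large gap and sharpness with $z\rightsquigarrow z'$.*

*Proof.* Each condition gives $\kappa>1$, so $S_k\ge S_p=\kappa\theta>\theta$ for $k\le p$.

Suppose first that, for an available profile $x$ of a feature $k\le p$ and a reachable starting profile $y(0)$, we have $\lambda(x,y(s))>\theta$ on the whole maximal forward interval of (6). Every gap of $y$ increases, at a speed bounded below on compact sets. Hence some gap tends to $+\infty$. Since $\prod_\ell y_\ell$ is fixed, $\min_\ell y_\ell\to0$, and so $\lambda(y,y)\to\infty$. Lemma 4 then finishes the proof. We call this situation *escape*.

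Let $x^{(1)}$ be the balanced profile of feature 1. Given an available $x^{(k)}$ with $k<p$, balance feature $k+1$ and solve (6) with $x=x^{(k)}$. Unless escape occurs, let $x^{(k+1)}$ be the first profile at which
$$\lambda(x^{(k)},x^{(k+1)})\le\theta.\tag{7}$$
This profile is available by Lemma 4. It is nondecreasing in $\ell$, because its gaps are nonnegative. We may thus assume that $x^{(1)},\dots,x^{(p)}$ are defined, and we show that $x^{(p)}$ produces escape.

*Measuring the height of a rung.* For a nondecreasing profile $x$ of a feature $i\le p$, write $x_\ell^2=\sigma_i^{2/L}e^{\xi_\ell}$, so that $\sum_\ell\xi_\ell=0$. Define
$$\tau(x)=\binom L2^{-1}\sum_\ell(\ell-1)\xi_\ell=-\binom L2^{-1}\sum_\ell(L-\ell)\xi_\ell .$$
Monotonicity of $\xi$ gives $0\le\tau(x)\le\min\{\xi_L,-\xi_1\}$. Put $\tau_k=\tau(x^{(k)})$ and $\gamma=\log\kappa$. For every profile $y$ of feature $p+1$,
$$\lambda(x^{(p)},y)>\Gamma_1(x^{(p)},y)\ge(S_p/L)\,e^{\tau_p}.$$
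It therefore suffices to prove
$$\tau_p+\gamma\ge\log L.\tag{8}$$

*The gain per rung.* Let $x,y$ be nondecreasing profiles of features at most $p$, with exponents $\xi,\zeta$. Then $\Gamma_\ell(x,y)\ge(S_p/L)e^{w_\ell}$, where $w_\ell=\sum_{m>\ell}\xi_m+\sum_{m<\ell}\zeta_m$. Moreover,
$$\frac1L\sum_\ell w_\ell=\frac{L-1}2\big(\tau(x)-\tau(y)\big),\qquad w_1-w_L=\zeta_L-\xi_1\ge\tau(x)+\tau(y).$$
Write $e^{w_1}+e^{w_L}$ as two copies of $e^{(w_1+w_L)/2}\cosh\frac{w_1-w_L}2$ and apply AM–GM. This gives
$$\lambda(x,y)\ge S_p\,e^{\frac{L-1}2(\tau(x)-\tau(y))}\cosh^{2/L}\frac{\tau(x)+\tau(y)}2 .$$
Together with (7), we obtain $\tau_1=0$ and
$$\frac{L-1}2(\tau_{k+1}-\tau_k)\ge\gamma+\frac2L\log\cosh\frac{\tau_k+\tau_{k+1}}2 .\tag{9}$$

*Case (a).* Let $\phi=\pi/(2p+1)$. For $L=2$, (9) gives $e^{\tau_k}+e^{-\tau_{k+1}}\le2/\kappa\le2\cos\phi$. Induction and (3) yield $e^{\tau_k}\ge a_k(\phi)$ for $k\le p$. Since $\cos((p+\frac12)\phi)=0$, we have $a_p(\phi)=2\cos\phi\ge2/\kappa$. This is (8).

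*Case (b).* Dropping the last term of (9) gives $\tau_p+\gamma\ge\gamma\,(L+2p-3)/(L-1)\ge\log L$.

*Case (c).* Taking $C_L\ge4L$ reduces $p\le2$ to case (b). Let $p\ge3$ and suppose that (8) fails. Then all $\tau_k$ lie in $[0,\log L]$, where $\log\cosh\tau$ is at least a constant multiple of $\tau^2$. By (9), there is $c>0$ depending only on $L$ such that $\tau_{k+1}\ge\tau_k+c(\gamma+\tau_k^2)$. The subtraction formula for the tangent gives
$$\arctan\frac{\tau_{k+1}}{\sqrt\gamma}-\arctan\frac{\tau_k}{\sqrt\gamma}\ge\arctan\frac{c\sqrt\gamma}{1+c\tau_k}\ge\arctan\frac{c\sqrt\gamma}{1+c\log L}.$$
The left sides sum to less than $\pi/2$, so $\sqrt\gamma<(c^{-1}+\log L)\tan\frac{\pi}{2(p-1)}$. This contradicts (c) when $C_L$ is large enough. ∎

**Lemma 6 (Stability Below the Edge).** *Let $M_\star$ have any rank, let $z$ be a global minimum with $K(z)\succ0$, and let $\eta_0<2/\|K(z)\|$. Trajectories with rates in $(0,\eta_0]$ that start sufficiently close to $z$ have total length $O(|R(\Theta(0))|)$. With a constant rate, they converge to a global minimum.*

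*Proof.* Near $z$, we have $R^+=(I-\eta K(\Theta))R+O(\eta^2|R|^2)$. Hence $|R^+|\le(1-c\eta)|R|$ for some $c>0$, and
$$|\Theta^+-\Theta|\le C\eta|R|\le(C/c)\left(|R|-|R^+|\right).$$
The sum telescopes, which also keeps the iterates in the region where these bounds hold. ∎

#### B.2.2 Proof of Theorem 1

First let $r=d$. Gradient flow from $\Theta_\alpha$ stays diagonal. The entry $x=(W_L)_{ii}$ starts at $0$ and satisfies $\dot x=(\sigma_i-xy^{L-1})y^{L-1}$, where the other layers have entry $y=\sqrt{x^2+\alpha^2}$. The flow thus converges to an aligned minimum $z_\alpha$.

By Lemma 5, $z_\alpha\rightsquigarrow z'$ for some $z'$ whose gap and sharpness exceed $\Lambda$. Choose $\delta$ so that both inequalities persist within distance $2\delta$ of $z'$, and take $\delta'$ from the definition of $\rightsquigarrow$. The set $\{\Theta\in\Omega:|\Phi(\Theta)-z_\alpha|<\delta'\}$ is a neighborhood of $\Theta_\alpha$ that does not depend on $\varepsilon$. From any generic point in it, use three phases:

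1. Take small rational steps until the loss is below $\varepsilon$, keeping $\Phi$ within $\delta'$ of $z_\alpha$.
2. Apply the word supplied by $z_\alpha\rightsquigarrow z'$, reaching $\Theta'$.
3. Take small steps until the iterate is very close to $\Phi(\Theta')$, and then use a constant rate as in Lemma 6.

This schedule has both required properties. They persist for nearby initializations: the descent lemma covers the first phase, continuity covers the finitely many subsequent steps, and Lemma 6 covers the tail.

If $r<d$, consider weights $W_L=\widetilde W_L\oplus0$ and $W_\ell=\widetilde W_\ell\oplus\alpha I_{d-r}$ for $\ell<L$. GD fixes the second blocks and acts on the first blocks as in the full-rank problem of size $r$. Apply the construction to the first blocks. The gap and sharpness of the whole network are at least those of these blocks. At the final minimum, $W_{L-1:1}$ is invertible, so $K\succ0$. Lemma 6 and continuity again give an open set of initializations in the full parameter space. ∎

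### B.3 Proofs for the Exact Law

Throughout, $L=2$, $M_\star=I$ and $\theta=2\cos\phi$. Write $A=W_2$, $B=W_1$, and
$$X=A^\top A,\qquad Y=BB^\top,\qquad D=X-Y,\qquad N=BA-I .$$
Let the eigenvalues of $D$ be $2\sinh s_i$, with $s_1\ge\dots\ge s_d$.

#### B.3.1 Supporting Lemma

Fix numbers
$$b_1>\dots>b_d>0\quad\text{with}\quad e^{b_{k+1}}+e^{-b_k}<\theta\quad(1\le k<d).\tag{10}$$
Choose $\delta>0$ so that $b_d>2\delta$, $b_k-b_{k+1}>3\delta$, and $e^{b_{k+1}+\delta}+e^{-b_k+\delta}<\theta$. Call an index $k\ge1$ *active* if $s_k\ge b_k-\delta$ and, when $k<d$, also $s_{k+1}\le b_{k+1}+\delta$.

Let $\Pi_k$ project onto the top $k$ eigenvectors of $D$, with ties broken arbitrarily. Define
$$F_k=\sum_{i\le k}(s_i-b_i),\qquad H_k=F_k+\beta_1|\Pi_kN|^2+\beta_2|(I-\Pi_k)N\Pi_k|^2,$$
and put $F_0=H_0=0$.

**Lemma 7 (One-Step Barrier).** *There are $\beta_1,\beta_2,\varepsilon_0>0$ with the following property. If $\|D\|\le2\sinh b_1$, $f\le\varepsilon\le\varepsilon_0$ and $0<\eta\le\bar\eta$, then $H_k^+\le H_k$ for every active $k$. Moreover, $H_j$ and $H_j^+$ both equal $F_j+O(\varepsilon)$ for every $j$.*

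*Proof.* Constants depend only on $d$, $\bar\eta$, $b$ and $\delta$. Put $\nu=\sqrt\varepsilon$.

*The exact update.* The identity $|X|^2+|Y|^2=|D|^2+2|AB|^2$ bounds $A$ and $B$. Their inverses are bounded too, because $AB$ is close to $I$. Hence $N=A^{-1}RA=O(\nu)$. With $\tilde N=N(I+N)^{-1}$, we have $R=A\tilde NB$. Substituting this into $A^+=A-\eta RB^\top$ and $B^+=B-\eta A^\top R$ gives
$$D^+=D+\eta^2Q,\qquad Q=Y\tilde N^\top X\tilde NY-X\tilde NY\tilde N^\top X,$$
$$N^+=N-\eta P,\qquad P=XN+NY-\eta XN\tilde NY .$$
These formulas prove the last assertion of the lemma.

Work in an eigenbasis of $D$, and let $X_0=\operatorname{diag}(e^{s_i})$ and $Y_0=X_0^{-1}$. The matrix $X$ solves
$$X-(I+N)X^{-1}(I+N)^\top=D.$$
At $N=0$, the unique positive definite solution is $X_0$, and the derivative in $X$ is invertible there. By compactness and the implicit function theorem, $X$ and $Y$ are uniformly smooth functions of $(D,N)$ for small $N$. In particular, $X-X_0$ and $Y-Y_0$ are $O(\nu)$.

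*Block structure of the errors.* Fix an active $k$, write $\Pi=\Pi_k$, and put
$$n_1=|\Pi N|,\qquad n_2=|(I-\Pi)N\Pi|,\qquad n^2=n_1^2+n_2^2 .$$
The lower right block of $N$ can oscillate indefinitely without decreasing $F_k$. We therefore need error terms that vanish with $n$.

If $N$ is replaced by its lower right block, local uniqueness shows that the corresponding $X$ commutes with the reflection $2\Pi-I$. This replacement changes $N$ by $n$ in norm. Thus the off-diagonal blocks of the actual $X$ and $Y$ are $O(n)$. Since $\tilde N-N=-N\tilde N=-\tilde NN$ and $|\Pi N|,|N\Pi|\le n$, we get
$$\tilde NY\Pi=NY_0\Pi+O(\nu n),\qquad \Pi X\tilde N=\Pi X_0N+O(\nu n).$$
Both expressions are $O(n)$, and the same estimates hold with $N$ in place of $\tilde N$. Consequently,
$$Q\Pi=O(\nu n),\qquad \Pi Q\Pi=\Pi\left(Y_0N^\top X_0NY_0-X_0NY_0N^\top X_0\right)\Pi+O(\nu n^2),\tag{11}$$
$$P_{ij}=(e^{s_i}+e^{-s_j})N_{ij}+O(\nu n)\qquad\text{whenever }\min\{i,j\}\le k.\tag{12}$$

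*The change of $F_k$.* If $k<d$, activity gives a uniform spectral gap after the $k$-th eigenvalue. Hence $F_k$ and $\Pi$ are uniformly smooth functions of $D$ nearby, and this also holds for $k=d$. Let $Q_0=(I-\Pi)Q(I-\Pi)$. The matrix $D+\eta^2Q_0$ has the same top $k$ eigenpairs as $D$, and $Q-Q_0=O(\nu n)$. Expanding at that matrix gives
$$\Pi^+-\Pi=O(\eta^2\nu n),\qquad F_k^+-F_k=\eta^2\sum_{j\le k}\frac{Q_{jj}}{2\cosh s_j}+O(\eta^4\nu^2n^2).$$
By (11), the sum equals
$$\frac12\sum_{i,j}e^{s_i-s_j}N_{ij}^2\Big[\mathbf 1_{j\le k}(1-\tanh s_j)-\mathbf 1_{i\le k}(1+\tanh s_i)\Big]+O(\nu n^2).$$
All of $s_1,\dots,s_k$ exceed $\delta$. The bracket is therefore at most a negative constant when $i\le k$, and it vanishes when $i,j>k$. For small $\nu$, this yields
$$F_k^+-F_k\le\eta^2\left(-c\,n_1^2+Cn_2^2\right).\tag{13}$$

*The change of the residual.* The numbers $e^{s_i}+e^{-s_j}$ are bounded above and away from zero. For $j\le k<i$, activity places them below $\theta=2/\bar\eta$ by a fixed margin. For these pairs, $|1-\eta(e^{s_i}+e^{-s_j})|\le1-c\eta$ at every permitted rate. Using (12) and the bound on $\Pi^+-\Pi$,
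$$(n_1^+)^2-n_1^2\le-c\eta\,n_1^2+C\eta^2n_1^2+C\eta\nu n^2,\tag{14}$$
$$(n_2^+)^2-n_2^2\le-c\eta\,n_2^2+C\eta\nu n^2.\tag{15}$$

Take common constants $c,C$ in (13)–(15), and set $\beta_1=c/C$ and $\beta_2=1+C\bar\eta/c$. The weighted sum of the three inequalities gives
$$H_k^+-H_k\le\eta\left[-c\beta_1n_1^2-c\,n_2^2+C(\beta_1+\beta_2)\nu n^2\right].$$
The right side is nonpositive when $\varepsilon_0$ is small enough. ∎

#### B.3.2 Proof of Theorem 2

*Lower bound.* Start at a generic point so close to $(I,I)$ that its loss and gap are below $\varepsilon$. Recall that a point and its image under $\Phi$ have the same gap. If $\phi\ge\pi/(2d-1)$, Lemma 5 with $p=d-1$ gives $\Delta_\varepsilon=\infty$.

Now let $\phi<\pi/(2d-1)$. The numbers $a_1,\dots,a_d$ in (3) are positive and satisfy $a_1=1$ and $a_k+1/a_{k+1}=\theta$. They increase strictly, because $a_{k+1}-a_k=a_{k+1}+1/a_{k+1}-\theta>0$.

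We claim that the profile $(a_k^{-1/2},a_k^{1/2})$ is available for feature $k$. For $k=1$, this is the first part of Lemma 4. Given the claim for $k<d$, balance feature $k+1$ and solve (6). Along the solution, $y_1^2$ decreases from $1$ toward $0$, and $\lambda=a_k+y_1^2$ stays above $\theta$ until $y_1^2=1/a_{k+1}$. Lemma 4 gives the claim for $k+1$. At $k=d$, we obtain $\Delta_\varepsilon\ge a_d-1/a_d$ for every $\varepsilon>0$.

*Upper bound.* Let $\phi<\pi/(2d-1)$. Choosing $b_d,b_{d-1},\dots,b_1$ in turn, we can satisfy (10) with each $b_k$ arbitrarily close to $\log a_{d+1-k}$. Put $H=\max_{0\le k\le d}H_k$, and let $\varepsilon$ be small.

We show that $H^+\le H$ whenever $\|D\|\le2\sinh b_1$ and $f\le\varepsilon$. Let $k$ attain the maximum in $H^+$. If $k=0$, then $H^+=0\le H$. Otherwise, the last assertion of Lemma 7 gives $F_k\ge F_j-O(\varepsilon)$ for all $j$. Taking $j=k-1$, and $j=k+1$ if $k<d$, we find
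$$s_k\ge b_k-O(\varepsilon),\qquad s_{k+1}\le b_{k+1}+O(\varepsilon).$$
Thus $k$ is active, and $H^+=H_k^+\le H_k\le H$.

Initially $s_i=O(\varepsilon)$ for all $i$, so $H=0$. Whenever $H=0$, we have $s_1-b_1=F_1\le H_1\le0$. The involution $(A,B)\mapsto(B^\top,A^\top)$ commutes with GD, preserves the loss, and sends $D$ to $-D$. Applying the same argument to the transformed trajectory gives $s_d\ge-b_1$.

Induction on time, for both trajectories together, now shows that $\|D\|\le2\sinh b_1$ at every step. Hence $\Delta_\varepsilon\le2\sinh b_1$ for all sufficiently small $\varepsilon$. Letting $b_1\to\log a_d$ completes the proof. ∎
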